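# An asymptotically optimal BCH-type bound for almost all patterns of zeros of cyclic codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $P\subseteq\{0,\dots,L-1\}$, let $\delta(P)$ be the least distance of a non-zero cyclic code whose defining set contains a translate of $P$. The minimum is over all finite fields and all lengths prime to the characteristic. Let $g(P)$ be the least modulus for which $P$ misses a residue class. Then $\delta(P)\le g(P)$, and the BCH bound gives equality for intervals. We prove that equality holds asymptotically for almost all patterns: if $P$ is random of fixed density $\theta\in(0,1)$, then, with probability tending to $1$, both numbers are $(\frac12+o(1))L/\log_{1/(1-\theta)}L$. Thus, for almost all $P$, a quadratic-time computation gives to first order the best bound that is independent of the field and of the length. On the same sets, taken as defining sets of length $L$, the Roos bound and the shifting bound give $O(\log^2L)$.

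## Introduction

The BCH bound deduces a distance estimate from a run of consecutive zeros, whatever the field and the length. The Hartmann–Tzeng (HT) bound [10], the Roos bound [20], the Betti–Sala (BS) bound [2] and bound C of Piva and Sala [18] deal with patterns made of regularly spaced blocks. Further patterns are treated in [6, 22]. The methods of van Lint and Wilson [14] and of Schaub [21] apply to every defining set, at exponential cost.

These results are partial answers to one question: how large a distance does a given pattern of zeros force? For a fixed length, the best field-independent answer is called the optimal root bound, and Piva [17] showed that it can be computed with Gröbner bases. To our knowledge, its order of magnitude for a typical set was not known.

We answer the question to first order for almost all patterns, when both the field and the length are free. Fix $\varepsilon>0$. All but a fraction $o(1)$ of the subsets $P$ of $\{0,\dots,L-1\}$ have the following property.

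> If $P$ meets every residue class modulo every integer smaller than $g$, then every non-zero cyclic code whose defining set contains a translate of $P$ has distance at least $(1-\varepsilon)g$.

The largest admissible $g$ is typically $(\frac12+o(1))L/\log_2L$, and no bound valid for all fields and lengths can exceed it. Exceptional patterns exist, and our result does not certify that a given pattern is not one of them.

The closest earlier results concern the complex field and one fixed length $n$. The restricted isometry estimate of Burstein, Iosevich and Krause [7] gives distance $\Omega(n/(\log n\log\log n))$ for a random defining set of fixed density. The obstruction coming from a missed residue class appears in [8] and [1]. Those lower bounds are analytic and do not apply in positive characteristic, where much less is known about uncertainty principles [4, 9]. There, a direct combination of the BCH bound with the counts of zero patterns in [16, 19] stops near $\sqrt{n/\log n}$. We obtain $\Omega(n/\log n)$ over all fields simultaneously, including $\mathbb C$.

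Our main tool is a bound for the number of supports of a given size among linear recurrent sequences. We use it as Karger [13] uses cut counting in graph sampling. Its proof adapts two classical ideas. One is to construct an auxiliary polynomial by Siegel's lemma and differentiate it until it does not vanish. The other is to count cases by a Bézout inequality, as in Heintz [11]. To cover all characteristics at once we prove an elementary variant of the arithmetic Bézout inequality [5].

The paper is organized as follows.

- Section 1 recalls cyclic codes and recurrent sequences, and defines the optimal bound of a pattern.
- Section 2 states and proves bound I, which is sharp for fixed density, and bound II, which allows sparse patterns and unions of cyclotomic cosets. It ends with the main theorem.
- Section 3 discusses costs, the comparison with classical bounds, and exceptional patterns.

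## 1. Preliminaries

### 1.1 Backgrounds

We write $[L]=\{0,\dots,L-1\}$. Let $C$ be a non-zero cyclic code of length $n$ over $\mathbb F_q$. We always assume $(n,q)=1$. Given a primitive $n$-th root of unity $\alpha$, the defining set of $C$ is
$$S_C=\{a\in\mathbb Z_n \mid c(\alpha^a)=0\text{ for all }c\in C\}.$$

A *random set of density $\theta$* in $[L]$ contains each element independently with probability $\theta$. We put $\lambda=-\ln(1-\theta)$, so that it misses a given set of size $k$ with probability $e^{-\lambda k}$. An event holds *with high probability* if its probability tends to $1$ as $L\to\infty$.

For an integer polynomial $f$, we denote by $\|f\|$ the sum of the absolute values of its coefficients. This norm is submultiplicative. We use two standard facts.

**Fact 1.1** (Siegel's lemma [3, Lemma 2.9.1]). A system of $M$ homogeneous linear equations in $U>M$ unknowns, with coefficients in $\{0,1\}$, has a non-zero integer solution whose entries have absolute value at most $U^{M/(U-M)}$.

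For a prime ideal $\mathfrak p$ of a polynomial ring $A$ over $\mathbb Z$, let $\dim\mathfrak p$ be the Krull dimension of $A/\mathfrak p$.

**Fact 1.2** (principal ideal theorem and dimension formula [15, §§13, 15]). The number $\dim\mathfrak p$ is the transcendence degree of $A/\mathfrak p$ over its prime field, plus one if the characteristic is zero. If $f\notin\mathfrak p$, every minimal prime over $\mathfrak p+(f)$ has dimension $\dim\mathfrak p-1$.

### 1.2 DFT and recurrent sequences

**Definition 1.3.** A sequence $u=(u_a)_{a\in\mathbb Z}$ over a field $\mathbb K$ is *recurrent of order $r$* if its shifts span a vector space of finite dimension $r$.

**Lemma 1.4.** *Let $u$ have order at most $D$. A linear combination of shifts of $u$ that vanishes at $D$ consecutive integers is zero.*

*Proof.* The shift is an automorphism of the span. Its characteristic polynomial has degree at most $D$ and non-zero constant term. By the Cayley–Hamilton theorem, it gives a recurrence for every element of the span, and this recurrence can be run in both directions. ∎

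The following is the part of Blahut's theorem that we need.

**Lemma 1.5.** *If $c$ is a word of weight $d\ge1$ and $i_0\in\mathbb Z$, then $u_a=c(\alpha^{i_0+a})$ is a non-zero recurrent sequence of order at most $d$.*

*Proof.* It is a linear combination of $d$ geometric sequences. It is non-zero because the discrete Fourier transform is invertible. ∎

### 1.3 Bounds and patterns

**Definition 1.6.** A *pattern* is a set $P\subseteq[L]$. It *occurs* in $C$ if there is $i_0$ such that $i_0+a \bmod n$ lies in $S_C$ for all $a\in P$. We define:

- $\delta(P)$, the least distance of a non-zero cyclic code in which $P$ occurs;
- $\mu(P)$, the least order of a non-zero recurrent sequence, over any field, that vanishes on $P$;
- $g(P)$, the least $g\ge1$ such that $P$ misses a residue class modulo $g$.

No relation between $n$ and $L$ is required. Thus $\delta(P)$ is the best bound that follows from the pattern alone.

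**Lemma 1.7.** *We have $\mu(P)\le\delta(P)\le g(P)$. Moreover, if $P$ misses a class modulo $g$ and $g\mid n$, then $P$ occurs in a code of length $n$ and distance at most $g$.*

*Proof.* The first inequality is Lemma 1.5. Suppose that $P$ misses the class $b$ modulo $g$, where $g\mid n$. Choose $q$ with $n\mid q-1$. The word
$$c(x)=\sum_{j=0}^{g-1}\alpha^{-bjn/g}x^{jn/g}$$
has weight $g$, and $c(\alpha^a)=0$ unless $a\equiv b \pmod g$. So $P$ occurs in the code generated by $c$. ∎

**Example 1.8.** If $P$ consists of $m$ consecutive integers, then $g(P)=m+1$. The BCH bound is the equality $\delta(P)=g(P)$ for these patterns.

We also recall the singleton procedure, as presented in [18]. Let $\mathbf u\in\{0,\Delta^+\}^n$, where $\Delta^+$ stands for a non-zero entry, and let $M(\mathbf u)=(u_{j-i})_{i,j\in\mathbb Z_n}$. The *pseudo-rank* $\operatorname{prk}M(\mathbf u)$ is the largest size of a square submatrix that becomes triangular, with $\Delta^+$ on the diagonal, after reordering rows and columns. Then
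$$d(C)\ \ge\ \min\{\operatorname{prk}M(\mathbf u)\mid \mathbf u\ne\mathbf 0,\ \mathbf u\text{ vanishes on }S_C\}.\tag{1}$$
The BCH, HT and BS bounds and bound C are derived from (1). The shifting bound of [14] rests on the same triangular submatrices.

## 2. Our bound

### 2.1 Statement of bound I and bound II

**Proposition 2.1 (bound I).** *Fix $\theta\in(0,1)$ and $\eta>0$, and let $P\subseteq[L]$ be random of density $\theta$. With high probability,*
$$\mu(P)\ge\Big(\frac12-\eta\Big)\frac{\lambda L}{\ln L}.$$

The second bound has a weaker constant, but it needs neither fixed density nor independence.

**Proposition 2.2 (bound II).** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge3$ and $0<\gamma\le1$. Let $P$ be a random subset of $[L]$ such that $\Pr(P\cap N=\emptyset)\le e^{-\gamma|N|}$ for every $N\subseteq[L]$. With probability at least $1-1/L$,*
$$\mu(P)\ge c_0\frac{\gamma L}{\ln L}.$$

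Both follow from a count of supports.

**Proposition 2.3.** *For every $\varepsilon\in(0,1]$ there is a constant $\kappa$ with the following property. Let $D,\ell,L$ be positive integers with $(2+\varepsilon)D\ell\le L$. Let $\mathcal N_k$ be the family of all sets of size $k$ of the form*
$$\{a\in[L]\mid u_a\ne0\},$$
*where $u$ is a non-zero recurrent sequence of order at most $D$ over any field. Then $\mathcal N_k$ is empty for $k<2\ell$, and*
$$|\mathcal N_k|\le(\kappa\,\ell^4L\ln L)^{k/\ell}.$$

**Remark 2.4.** Take $\ell$ of order $\log L$ and $D$ as large as allowed. For $k$ close to $L/D$ the estimate is about $L^{2+\varepsilon}$. The residue classes with modulus slightly below $D$ already give $L^{2-o(1)}$ supports of about this size. This agreement is the reason why bound I is sharp.

### 2.2 Proofs of bound I and bound II

The plan is as follows. A sequence with small support has a window, of length slightly more than $2D$, with few non-zero entries. We treat those entries as variables. Cramer's rule would express a recurrence in these variables with degree up to $D$, which is too large for a sharp count. Lemma 2.5 gives recurrences whose degree depends only on $\varepsilon$ and on the number of variables. We then continue the sequence outside the window, and Lemma 2.7 bounds the number of supports that can result.

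Fix $\varepsilon$ and $D$, and put
$$J=D+\lceil\varepsilon D\rceil,\qquad W=D+J-1 .$$
Then $(1+\varepsilon)D\le J\le2D$ and $2D\le W\le(2+\varepsilon)D$.

**Lemma 2.5.** *Let $T\subseteq[W]$ have size $t\ge2$, and put*
$$E=\lceil2t/\varepsilon\rceil,\qquad B=2^E\big(2^{E+t+1}D\big)^{4/\varepsilon}.$$
*There is a set $\mathcal Q_T$ of at most $2^{E+t}$ vectors $Q=(Q_0,\dots,Q_{J-1})$ over $\mathbb Z[X_b\mid b\in T]$ such that:*

*(a) each $Q\in\mathcal Q_T$ satisfies $\deg Q_j\le E$ for all $j$, and $\sum_j\|Q_j\|\le B$;*

*(b) if $u$ has order at most $D$ over any field and vanishes on $[W]\setminus T$, and $x=(u_b)_{b\in T}$, then some $Q\in\mathcal Q_T$ satisfies*
$$Q(x)\ne0,\qquad \sum_{j=0}^{J-1}Q_j(x)\,u_{a+j}=0\quad\text{for all }a\in\mathbb Z.\tag{2}$$

*Proof.* Put $X_b=0$ for $b\in[W]\setminus T$, and consider the $D\times J$ matrix $H(X)=(X_{i+j})_{i\in[D],\,j\in[J]}$. We look for a non-zero vector $F$ of integer polynomials of degree at most $E$ with
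$$H(X)F(X)=0.\tag{3}$$

Let $\Gamma=\binom{E+t}{t}\le2^{E+t}$. Comparing coefficients in (3) gives a linear system with coefficients in $\{0,1\}$. It has $U=J\Gamma\ge(1+\varepsilon)D\Gamma$ unknowns and
$$M=D\binom{E+1+t}{t}=D\Gamma\Big(1+\frac t{E+1}\Big)\le\Big(1+\frac\varepsilon2\Big)D\Gamma$$
equations. So $M/(U-M)\le3/\varepsilon$, and Fact 1.1 gives a solution with $\sum_j\|F_j\|\le U^{4/\varepsilon}$. We divide $F$ by the greatest common divisor of all its coefficients. It then remains non-zero over every field.

Define the Hasse derivatives $F^{[I]}$ by
$$F(X+Y)=\sum_{|I|\le E}F^{[I]}(X)\,Y^I,$$
and let $\mathcal Q_T$ be the set of these vectors. There are at most $\Gamma$ of them, and they have integer coefficients. Passing from $F$ to $F^{[I]}$ multiplies norms by at most $2^E$. Since $U\le2^{E+t+1}D$, this proves (a).

Let $u$ be as in (b). The vector $F(x+Y)$ is non-zero, so we can choose $I$ with $F^{[I]}(x)\ne0$ and $|I|$ minimal. By (3),
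$$\big(H(x)+H(Y)\big)F(x+Y)=0.$$
The entries of $H(Y)$ are linear forms. By the minimality of $|I|$, the coefficient of $Y^I$ in this identity is $H(x)F^{[I]}(x)$, which is therefore zero.

Take $Q=F^{[I]}$. We have shown that the sum in (2) vanishes for $a=0,\dots,D-1$. As a function of $a$, this sum is a linear combination of shifts of $u$. By Lemma 1.4 it vanishes for all $a$. ∎

**Example 2.6.** Suppose that $u$ is supported on the class $b$ modulo $g$ and is geometric along it. Its order is $g$, which may be large. Nevertheless it satisfies $u_{b+g}u_a-u_bu_{a+g}=0$, a recurrence of degree one in two entries. Lemma 2.5 extends this phenomenon to all sequences with a sparse window.

Now let $A=\mathbb Z[X_1,\dots,X_t,Z_1,\dots,Z_{k-t}]$, with $E$ and $B$ as above. We call $f\in A$ *small* if
$$\deg_Xf\le E+1,\qquad\deg_Zf\le1,\qquad\|f\|\le B,$$
where $\deg_X$ and $\deg_Z$ are the total degrees in the two groups of variables.

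**Lemma 2.7.** *There is a function $h$ from the prime ideals of $A$ to $[1,\infty]$ such that:*

*(a) if $f\notin\mathfrak p$ is small and $\mathfrak p_1,\dots,\mathfrak p_r$ are distinct minimal primes over $\mathfrak p+(f)$, then $\sum_ih(\mathfrak p_i)\le h(\mathfrak p)$;*

*(b) the zero ideal satisfies $h(0)\le(k+1)\binom kt(E+1)^t\log_2B$.*

*Proof.* For integers $\tau,\beta\ge0$ put
$$\mathcal B(\tau,\beta)=\{F\in A\mid \deg_XF\le\tau(E+1),\ \deg_ZF\le\tau,\ \|F\|\le(\tau+2)^\beta B^\tau\}.$$
Let $\nu(\mathfrak p,\tau,\beta)$ be the binary logarithm of the size of its image in $A/\mathfrak p$. With $s=\dim\mathfrak p$, define
$$h(\mathfrak p)=\sup_\beta\ \liminf_{\tau\to\infty}\ \frac{s!}{\tau^s}\,\nu(\mathfrak p,\tau,\beta).$$
The inner limit is non-decreasing in $\beta$.

We first check that $h(\mathfrak p)\ge1$. If $A/\mathfrak p$ has positive characteristic, then $s$ of the variables are algebraically independent modulo $\mathfrak p$. The polynomials in these variables of degree at most $\tau$, with coefficients in $\{0,1\}$, give
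$$\nu(\mathfrak p,\tau,s)\ge\binom{\tau+s}{s}\ge\frac{\tau^s}{s!}.$$
In characteristic zero we use $s-1$ independent variables and coefficients in $\{0,\dots,2^\tau-1\}$. Since $B\ge2$, this gives
$$\nu(\mathfrak p,\tau,s)\ge\tau\binom{\tau+s-1}{s-1}\ge\frac{\tau^s}{s!}.$$

(a) The $\mathfrak p_i$ are pairwise incomparable, so there are $G_i\notin\mathfrak p_i$ that lie in every $\mathfrak p_j$ with $j\ne i$. Let $\tau_0$ bound their total degrees. Fix $\beta$. For each $\sigma$ and $i$, choose in $\mathcal B(\sigma,\beta)$ a set of representatives for its image modulo $\mathfrak p_i$. Consider the sums
$$\sum_{\sigma=0}^{\tau}f^{\tau-\sigma}\sum_{i=1}^rG_iF_{\sigma,i},\tag{4}$$
where each $F_{\sigma,i}$ runs through the corresponding representatives. Their norms are at most $(\tau+1)(\tau+2)^\beta B^\tau\sum_i\|G_i\|$. Hence they lie in $\mathcal B(\tau+\tau_0,\beta')$ for some $\beta'$ independent of $\tau$.

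We claim that the sums (4) are distinct modulo $\mathfrak p$. Suppose that two choices $F,F'$ give congruent sums, and let $\sigma$ be the largest index at which they differ. Since $\mathfrak p$ is prime and $f\notin\mathfrak p$, we can cancel $f^{\tau-\sigma}$ and obtain
$$\sum_iG_i(F_{\sigma,i}-F'_{\sigma,i})\in\mathfrak p+(f).$$
Reducing modulo $\mathfrak p_i$ gives $F_{\sigma,i}=F'_{\sigma,i}$ for every $i$, a contradiction. Therefore
$$\nu(\mathfrak p,\tau+\tau_0,\beta')\ge\sum_{i=1}^r\sum_{\sigma=0}^\tau\nu(\mathfrak p_i,\sigma,\beta).$$
Each $\mathfrak p_i$ has dimension $s-1$, and $\sum_{\sigma\le\tau}\sigma^{s-1}/(s-1)!\sim\tau^s/s!$. Letting $\tau\to\infty$ and then $\beta\to\infty$ proves (a).

(b) The zero ideal has dimension $k+1$. As $\tau\to\infty$, the number of monomials allowed in $\mathcal B(\tau,\beta)$ is
$$(1+o(1))\frac{(E+1)^t\,\tau^k}{t!\,(k-t)!}.$$
Each coefficient takes at most $B^{\tau+o(\tau)}$ values. This gives (b). ∎

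*Proof of Proposition 2.3.* Let $u$ be a non-zero sequence of order at most $D$ with $k$ non-zero entries in $[L]$. The $\ell$ disjoint windows $iW+[W]$, $i\in[\ell]$, lie in $[L]$. Since $W\ge2D$, each contains at least two non-zero entries by Lemma 1.4. So $w:=k/\ell\ge2$, which is the first assertion.

Choose a window with $t$ non-zero entries, where $2\le t\le w$. Let $T\subseteq[W]$ be the set of their relative positions, and $x$ the vector of their values. Lemma 2.5, applied to a shift of $u$, gives $Q\in\mathcal Q_T$ satisfying (2). We now fix the window, $T$ and $Q$, and count the supports of the sequences with these data.

Order the positions of $[L]$ outside the window as follows: first those on its right, in increasing order, then those on its left, in decreasing order. Let $z_1,\dots,z_{k-t}$ be the non-zero entries of $u$ in this order. Evaluation at $(x,z)$ maps $A$ to a field, so its kernel $\mathfrak m_u$ is a prime ideal.

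*Step 1: reading the support.* We find the support by a series of tests, each asking whether a small polynomial vanishes at $(x,z)$.

First test $Q_{J-1},Q_{J-2},\dots$ until one of them, say $Q_{j^+}$, does not vanish. Then test $Q_0,Q_1,\dots$ until one of them, say $Q_{j^-}$, does not vanish. Both searches stop, since $Q(x)\ne0$.

Give each position $a$ of the window a symbol $V_a$, equal to $0$ or to the corresponding variable $X$. Then visit the other positions $b$ in the order above. At $b$, test
$$\varphi=\sum_{j<j^+}Q_jV_{b-j^++j}\qquad\text{or}\qquad\varphi=\sum_{j>j^-}Q_jV_{b-j^-+j},$$
according as $b$ is on the right or on the left of the window. Since $J\le W$, all the symbols involved have been assigned. By (2), with the corresponding sign,
$$Q_{j^\pm}(x)\,u_b+\varphi(x,z)=0 .$$
So the test decides whether $u_b=0$. If $u_b=0$, put $V_b=0$. Otherwise let $V_b$ be the first unused variable $Z_i$. In this case the *link polynomial* $Q_{j^\pm}Z_i+\varphi$ vanishes at $(x,z)$.

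All test polynomials and link polynomials are small. Each is determined by the fixed data and the previous answers.

*Step 2: a chain of primes.* During this process we keep a prime $\mathfrak p\subseteq\mathfrak m_u$, starting from $\mathfrak p=0$. Let $f$ be a test polynomial found to vanish, or a link polynomial. If $f\notin\mathfrak p$, we replace $\mathfrak p$ by a minimal prime over $\mathfrak p+(f)$ contained in $\mathfrak m_u$. We call this a *cut*. Each cut lowers the dimension by one, so there are at most $k+1$ cuts.

Every link polynomial causes a cut. Indeed, until $Z_i$ is introduced, all the polynomials used lie in $A'=\mathbb Z[X,Z_1,\dots,Z_{i-1}]$. Minimal primes over an ideal extended to a polynomial ring are themselves extended. So at that moment $\mathfrak p=\mathfrak p'A$ for a prime $\mathfrak p'$ of $A'$. If $Q_{j^\pm}Z_i+\varphi$ belonged to $\mathfrak p$, so would its coefficient $Q_{j^\pm}$. This is impossible, because $Q_{j^\pm}\notin\mathfrak m_u$.

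There are $k-t$ link polynomials. Hence at most $t+1$ cuts come from tests.

*Step 3: counting the chains.* Call a test *free* if its polynomial is not in the current prime. The other tests necessarily have the answer "zero". Let $\omega$ be the word formed by the answers to the free tests. It has exactly $k-t+2$ letters "non-zero" and, by Step 2, at most $t+1$ letters "zero". The number of possible words is therefore at most
$$\sum_{i=0}^{t+1}\binom{k-t+2+i}{i}=\binom{k+4}{t+1}.$$

Fix $\omega$ as well. Suppose that two sequences, possibly over different fields, have produced the same primes up to some cut. Each answer is either forced by the current prime or read from $\omega$. So the two processes coincide until they both stop, or until they both make the next cut, with the same polynomial.

It follows that the chains of primes form a rooted tree, in which the children of a node $\mathfrak p$ are distinct minimal primes over a single ideal $\mathfrak p+(f)$, with $f\notin\mathfrak p$ small. Each leaf determines all the answers, and hence the support. By Lemma 2.7(a) and the inequality $h\ge1$, the tree has at most $h(0)$ leaves.

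*Step 4: the total.* Summing over the window, $T$, $Q$ and $\omega$, we obtain
$$|\mathcal N_k|\le\sum_{2\le t\le w}\ell\binom Wt2^{E+t}\binom{k+4}{t+1}\,(k+1)\binom kt(E+1)^t\log_2B ,$$
where $E$ and $B$ depend on $t$. We have $E+1\le3t/\varepsilon$, $k=\ell w$, $k+4\le3k$ and $w^t/t!\le e^w$. Hence
$$\binom Wt(E+1)^t\le\Big(\frac{3eL}{\varepsilon}\Big)^w,\qquad 2^{E+t}\le2^{4w/\varepsilon},$$
$$\binom kt\le(e\ell)^w,\qquad\binom{k+4}{t+1}\le3k\,(3e\ell)^w .$$
Also $\log_2B=O_\varepsilon(w\ln L)$. For a constant $\kappa_1$ depending only on $\varepsilon$, this gives
$$|\mathcal N_k|\le(\kappa_1\ell^2L)^w\,\ell^3w^4\ln L .$$
Since $w\ge2$, we have $\ell^3w^4\ln L\le(16\,\ell^2\ln L)^w$. The proposition follows. ∎

If $\mu(P)\le D$, then $P$ misses a member of some $\mathcal N_k$. Thus, under the assumptions of Proposition 2.3, if $P$ misses each set of size $k$ with probability at most $e^{-\gamma k}$ for some $\gamma>0$, then
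$$\Pr\big(\mu(P)\le D\big)\le\sum_{k=2\ell}^{L}\big(\kappa\,\ell^4L\ln L\cdot e^{-\gamma\ell}\big)^{k/\ell}.\tag{5}$$

*Proof of Proposition 2.1.* Fix $\varepsilon\in(0,1]$, and take
$$\gamma=\lambda,\qquad\ell=\Big\lceil\frac{(1+\varepsilon)\ln L}{\lambda}\Big\rceil,\qquad D=\Big\lfloor\frac{L}{(2+\varepsilon)\ell}\Big\rfloor .$$
For large $L$, the quantity in brackets in (5) is at most $L^{-\varepsilon/2}$. The sum is then $O(\ell L^{-\varepsilon})=o(1)$. So, with high probability,
$$\mu(P)>\frac{L}{(2+\varepsilon)\ell}=\frac{1-o(1)}{(2+\varepsilon)(1+\varepsilon)}\cdot\frac{\lambda L}{\ln L}.$$
It remains to choose $\varepsilon$ small in terms of $\eta$. ∎

*Proof of Proposition 2.2.* Take $\varepsilon=1$. There is an absolute constant $c_1\ge1$ such that $\kappa\ell^4L\ln L\le L^{c_1}$ whenever $L\ge3$ and $\ell\le L$. Put
$$\ell=\lceil(c_1+1)\gamma^{-1}\ln L\rceil,\qquad D=\lfloor L/(3\ell)\rfloor.$$
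If $D=0$, then $\mu(P)>D$ trivially. Otherwise each term of (5) is at most $L^{-2}$. In both cases, with probability at least $1-1/L$,
$$\mu(P)>\frac L{3\ell}\ge\frac{\gamma L}{3(c_1+2)\ln L}.\qquad∎$$

The next lemma shows that bound I cannot be improved.

**Lemma 2.8.** *Fix $\theta\in(0,1)$ and $\eta>0$, and let $P\subseteq[L]$ be random of density $\theta$. With high probability, $g(P)\le(\frac12+\eta)\lambda L/\ln L$.*

*Proof.* Extend $P$ to a random set $P'$ of density $\theta$ in the non-negative integers. Fix $\varepsilon\in(0,1)$ and let $r=\lfloor(2-\varepsilon)\lambda^{-1}\ln L\rfloor$. Consider the progressions
$$\{b,b+g,\dots,b+(r-1)g\},\qquad L/r\le g\le(1+\varepsilon)L/r,\quad 0\le b<g .$$
Their number is $M=L^{2-o(1)}$. Each contains all the elements of $[L]$ in its residue class. Let $Y$ be the number of progressions missed by $P'$. Then
$$\mathbb EY=Me^{-\lambda r}\ge L^{\varepsilon-o(1)}.$$

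A given progression meets at most $rL$ of the others. It shares two or more points with at most $r^3$ progressions, including itself, because two points and the number of steps between them determine $g$ and $b$. Disjoint progressions give independent events. Therefore
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac{r^3}{\mathbb EY}+\frac{e^\lambda rL}{M}=o(1).$$
By Chebyshev's inequality, $Y>0$ with high probability, and then $g(P)\le(1+\varepsilon)L/r$. Take $\varepsilon$ small. ∎

Lemma 1.7, Proposition 2.1 and Lemma 2.8 together give our main result.

**Theorem 2.9.** *Fix $\theta\in(0,1)$ and $\eta>0$, and let $P\subseteq[L]$ be random of density $\theta$. With high probability,*
$$\Big(\frac12-\eta\Big)\frac{\lambda L}{\ln L}\ \le\ \mu(P)\ \le\ \delta(P)\ \le\ g(P)\ \le\ \Big(\frac12+\eta\Big)\frac{\lambda L}{\ln L}.$$
*In particular, with high probability, every non-zero cyclic code in which $P$ occurs, over any finite field and of any length prime to the characteristic, has distance*
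$$d\ge(1-o(1))\,g(P),$$
*and some such code has $d\le g(P)$.*

**Remark 2.10.** The estimate for $\mu(P)$ does not involve roots of unity. If $D<\mu(P)$, then the generalized Vandermonde matrix $(x_i^a)_{a\in P,\,1\le i\le D}$ has rank $D$ for all distinct non-zero $x_1,\dots,x_D$ in any field.

**Remark 2.11.** Bound II has the right order for polynomially sparse patterns. Fix $\eta>0$, let $L^{\eta-1}\le\theta\le\frac12$, and put $g=\lceil4\theta L/(\eta\ln L)\rceil$. The $g$ classes modulo $g$ are missed independently, each with probability at least $\frac12e^{-2\theta L/g}\ge\frac12L^{-\eta/2}$. So one of them is missed with high probability. Together with bound II for $\gamma=\theta$, this gives $\delta(P)=\Theta_\eta(\theta L/\ln L)$ with high probability.

## 3. Computational costs and comparison with classical bounds

We have $g(P)\le|P|+1$, and each modulus can be checked in $O(L)$ operations. So $g(P)$ costs $O(L^2)$ operations.

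To compare it with the classical bounds, we take $L=n$ and regard the pattern as a defining set $S\subsetneq\mathbb Z_n$. Let $f(n,S)$ be the least distance of a non-zero cyclic code of length $n$, over any finite field, with $S\subseteq S_C$. This is the best field-independent bound that may also use the length.

**Corollary 3.1.** *Let $S\subseteq\mathbb Z_n$ be random of fixed density $\theta\in(0,1)$. With high probability, $f(n,S)\ge(\frac12-o(1))\lambda n/\ln n$. If $n$ runs through the powers of a fixed integer $b\ge2$, then $f(n,S)=\Theta(n/\log n)$ with high probability.*

*Proof.* The lower bound follows from $f(n,S)\ge\delta(S)$. For the upper bound, let $r$ be the largest power of $b$ not exceeding $\ln n/(2\lambda)$. The classes modulo $n/r$ are missed independently, each with probability at least $n^{-1/2}$. So one is missed with high probability, and Lemma 1.7 gives $f(n,S)\le n/r$. ∎

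The classical methods give much less on the same sets.

**Proposition 3.2.** *Let $n\ge3$ and $0<\gamma\le1$. Let $S$ be a random subset of $\mathbb Z_n$ with $\Pr(N\subseteq S)\le e^{-\gamma|N|}$ for every $N$. With probability at least $1-2/n$, the bound (1), the shifting bound and the Roos bound are all $O(\gamma^{-2}\ln^2n)$ for any non-zero code with defining set $S$.*

*Proof.* Let $\mathbf u$ be $0$ on $S$ and $\Delta^+$ elsewhere. The first two bounds are at most $\operatorname{prk}M(\mathbf u)$. Put $r=\lceil6\gamma^{-1}\ln n\rceil$, and suppose that this pseudo-rank is at least $4r^2+2$. The zero corner of a triangular submatrix gives sets $X,Y\subseteq\mathbb Z_n$, each of size $2r^2+1$, with $X+Y\subseteq S$.

Choose $X'\subseteq X$ of size $r$. For any set $N$ of size at most $r^2$ we have $\sum_y|(X'+y)\cap N|\le r^3$. So fewer than $2r^2$ translates of $X'$ have more than $r/2$ points in $N$. We can therefore choose greedily a set $Y'\subseteq Y$ of size $r$ with $|X'+Y'|\ge r^2/2$. The probability that $S$ contains such a sumset is at most $n^{2r}e^{-\gamma r^2/2}\le1/n$.

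For the Roos bound we may assume $r\le n$. With probability at least $1-n^2e^{-\gamma r}\ge1-1/n$, the set $S$ contains no progression of $r$ terms with step prime to $n$. The Roos bound equals $m+s$, where $s$ blocks of $m$ zeros are placed along such a progression with at most $m-1$ holes. Then $m<r$, and the blocks form at most $m$ runs, each of fewer than $r$ blocks. Hence $m+s<r^2$. ∎

The table summarizes the situation for a uniformly random $S\subseteq\mathbb Z_n$.

| Quantity | Value, with high probability |
|---|---|
| BCH, HT, BS, C and Roos bounds | $O(\log^2n)$ |
| Shifting bound and bound (1) | $O(\log^2n)$ |
| $\delta(S)$ and $g(S)$ | $(\frac12+o(1))\,n/\log_2n$ |

Over a fixed field $\mathbb F_q$, defining sets are unions of cyclotomic cosets, so Theorem 2.9 does not describe a random one. Bound II still applies.

**Corollary 3.3.** *Fix $q$ and let $n=q^m-1$. For all but a fraction $O(1/n)$ of the cyclic codes $C$ of length $n$ over $\mathbb F_q$, we have $\delta(S_C)=\Omega(n/\log^2n)$, while the bounds of Proposition 3.2 are $O(\log^4n)$.*

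*Proof.* In a uniformly random cyclic code, each cyclotomic coset lies in $S_C$ independently with probability $\frac12$. A set of size $k$ meets at least $k/m$ cosets. So Propositions 2.2 and 3.2 both apply with $\gamma=(\ln2)/m$. ∎

Finally, the exceptional patterns in Theorem 2.9 cannot be dispensed with.

**Example 3.4.** Let $n=2^m-1$ be prime, let $\alpha$ generate $\mathbb F_{2^m}^*$, and let
$$P=\{a\in[n]\mid\operatorname{Tr}(\alpha^a)=0\}$$
be the zero set of a maximal-length sequence [12]. The binary word $\sum_{i<m}x^{2^i}$ shows that $\delta(P)\le m$.

For $1\le g<n$ and any $b$, the successive differences of $i\mapsto\operatorname{Tr}(\alpha^{b+gi})$ form a non-zero sequence of order at most $m$. By Lemma 1.4, the trace cannot equal $1$ at $m+1$ successive terms. So $P$ meets every residue class with at least $m+1$ elements in $[n]$, and $g(P)>n/(m+1)$.

We do not know whether the exact equality $\delta(P)=g(P)$ holds with high probability. Nor do we know a polynomial-time algorithm that certifies the lower bound of Theorem 2.9 for most individual patterns.
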